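# A short proof of strong convergence for the split common fixed point problem with infinite families of demicontractive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanjing and Suantai proved strong convergence of a viscosity algorithm for a split common fixed point problem in real Hilbert spaces. Their theorem concerns three infinite families of demicontractive mappings and assumes demiclosedness, solvability, and control conditions on the parameters. We give a short, self-contained proof of it at full strength. The proof has no preliminary boundedness step and no division into monotone and nonmonotone cases, and it uses neither Xu's nor Maingé's lemma. A step that fails to contract satisfies one inequality, which supplies everything needed for a single weak compactness argument. The same proof allows the averaging weights to tend to zero, provided that the viscosity parameter tends to zero faster.

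**MSC:** 47H09; 47J25

**Keywords:** Split common fixed point problem; Demicontractive mapping; Viscosity method; Strong convergence

## 1 Introduction

Throughout, $H$, $H_1$ and $H_2$ are real Hilbert spaces and $I$ is the identity. We write $A^*$ for the adjoint of a bounded linear operator $A$, and $F(T)$ for the fixed point set of a mapping $T$.

In the *split feasibility problem* of Censor and Elfving [1], one is given closed convex sets $C\subset H_1$ and $Q\subset H_2$ and a bounded linear operator $A:H_1\to H_2$, and one seeks $v\in C$ with $Av\in Q$. Censor and Segal [2] replaced the two sets by fixed point sets. The resulting *split common fixed point problem* asks for a point $v$ with

$$v\in F(T),\qquad Av\in F(S). \tag{1}$$

Moudafi [3] gave a weakly convergent method for (1) with demicontractive $S$ and $T$. Eslamian and Eslamian [4] gave a strongly convergent method for a version with two linear operators and three finite families of quasi-nonexpansive mappings.

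In 2018, Hanjing and Suantai [5] treated infinite families of demicontractive mappings $U_i:H_1\to H_1$ and $S_i,T_i:H_2\to H_2$. To find a point of

$$\Gamma=\Big\{v\in\bigcap_{i=1}^\infty F(U_i):\ A_1v\in\bigcap_{i=1}^\infty F(S_i),\ A_2v\in\bigcap_{i=1}^\infty F(T_i)\Big\}, \tag{2}$$

they start from any $x_1\in H_1$ and iterate

$$\begin{cases}
u_n=x_n+\delta_n\sum_{i=1}^n\alpha_{n,i}A_1^*(S_i-I)A_1x_n,\\
v_n=u_n+\theta_n\sum_{i=1}^n\beta_{n,i}A_2^*(T_i-I)A_2u_n,\\
y_n=v_n+\tau_n\sum_{i=1}^n\gamma_{n,i}(U_i-I)v_n,\\
x_{n+1}=\sigma_nf(y_n)+(I-\sigma_nB)y_n.
\end{cases} \tag{3}$$

Here $f$ is a contraction and $B$ is strongly positive. The last line is the viscosity step of Marino and Xu [6], which descends from Halpern [7] and Moudafi [8]. The main result of [5], Theorem 3.4 there, gives conditions under which $\{x_n\}$ converges strongly to a point of $\Gamma$.

The difficulty is that the distance from $x_n$ to the intended limit need not decrease. The proof in [5] first shows that $\{x_n\}$ is bounded. It then treats an eventually decreasing distance by Xu's lemma [9], and the remaining case by Maingé's lemma [10].

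General convergence theorems for related schemes are due to Aoyama and Kohsaka [11] and Cegielski [12]. The shortest arguments known to us for such schemes follow one of two routes, and both begin by proving boundedness.

- The first uses the lemma of Saejung and Yotkaew [13], which packages the two cases into a statement about real sequences. See Khatibzadeh and Mohebbi [14, Theorem 2.3].
- The second keeps the negative residual, divided by $\sigma_n$, in the error term of Xu's lemma, and then estimates the upper limit of that term. See, for example, [15].

Recently, Barros et al. [16, Lemma 3.1 and Theorem 3.3] treated Halpern's iteration in finite dimensions with another scalar lemma, proved by a level-crossing argument.

**Question.** Can the convergence of (3) be obtained directly from a one-step estimate, without first bounding the iterates and without these lemmas?

We show that it can, under the hypotheses of [5]. The idea of examining the steps at which the distance fails to decrease is Maingé's [10]. We apply a different test: we select the steps at which $\|y_n-p\|^2$, where $p$ is the intended limit, fails to shrink by a prescribed factor. At these steps $x_n$ satisfies an inequality of the kind familiar from Browder's implicit scheme [17]. That inequality bounds $x_n$, forces the residuals to vanish, and identifies the limit.

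## 2 Preliminaries

The arrows $\to$ and $\rightharpoonup$ stand for strong and weak convergence. A limit *along* an infinite set $J\subset\mathbb N$ is a limit as $n\to\infty$ with $n\in J$. The main proof uses the Banach contraction principle and the following textbook facts.

(i) The metric projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive, and $\langle x-P_Cx,z-P_Cx\rangle\le0$ for all $x\in H$ and $z\in C$.

(ii) Bounded sequences have weakly convergent subsequences, and bounded linear operators preserve weak convergence.

(iii) A bounded self-adjoint operator $L$ has norm $\sup_{\|x\|=1}|\langle Lx,x\rangle|$.

A *$\rho$-contraction* is a $\rho$-Lipschitz mapping with $0\le\rho<1$. A bounded linear operator $B$ is *strongly positive with coefficient $\xi>0$* if $\langle Bx,x\rangle\ge\xi\|x\|^2$ for all $x$.

**Definition 2.1** Let $R:H\to H$ and $0\le k<1$.

(i) $R$ is *$k$-demicontractive* if $F(R)\ne\emptyset$ and $\|Rx-v\|^2\le\|x-v\|^2+k\|Rx-x\|^2$ for all $x\in H$ and $v\in F(R)$.

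(ii) $R-I$ is *demiclosed at zero* if $z_n\rightharpoonup z$ and $Rz_n-z_n\to0$ imply $Rz=z$.

The next two lemmas are well known (see [6] for the second). We include their proofs.

**Lemma 2.2** *If $R$ is $k$-demicontractive, then $F(R)$ is closed and convex, and every $v\in F(R)$ satisfies*

$$2\langle Rx-x,x-v\rangle\le-(1-k)\|Rx-x\|^2\qquad\text{for all }x\in H. \tag{4}$$

*Proof* Expanding $\|(Rx-x)+(x-v)\|^2$ in the definition gives (4). Conversely, any $v$ satisfying (4) is a fixed point: take $x=v$. So $F(R)$ is defined by a family of continuous affine inequalities in $v$. □

**Lemma 2.3** *Let $f$ be a $\rho$-contraction on $H$. Let $B$ be self-adjoint and strongly positive with coefficient $\xi>\rho$, and let $\|B\|=1$. Put $\eta=\xi-\rho\in(0,1]$. For $\sigma\in[0,1]$, the mapping $G_\sigma=\sigma f+I-\sigma B$ is $(1-\eta\sigma)$-Lipschitz.*

*Proof* For a unit vector $x$ we have $0\le\langle(I-\sigma B)x,x\rangle\le1-\sigma\xi$. Hence $\|I-\sigma B\|\le1-\sigma\xi$, while $\sigma f$ is $\sigma\rho$-Lipschitz. □

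## 3 Results and discussion

The first three lines of (3) have a common form, so one lemma covers them all. Its computation is the usual one (compare [3] and [5, Lemmas 3.1–3.3]).

**Lemma 3.1** *Let $A:H_1\to H_2$ be bounded and linear. Let $R_i:H_2\to H_2$, $i\in\mathbb N$, be $k$-demicontractive with each $R_i-I$ demiclosed at zero, and let $p\in H_1$ satisfy $Ap\in\bigcap_iF(R_i)$. Suppose that*

$$\omega_{n,i}\ge0,\qquad\sum_{i=1}^n\omega_{n,i}=1,\qquad\liminf_{n\to\infty}\omega_{n,i}>0\ \text{ for each }i,$$

*and that $0<a\le\lambda_n\le b$ with $b\|A\|^2<1-k$. Given a sequence $\{g_n\}$ in $H_1$, put*

$$h_n=g_n+\lambda_n\sum_{i=1}^n\omega_{n,i}A^*(R_i-I)Ag_n,\qquad d_n=\|g_n-p\|^2-\|h_n-p\|^2 .$$

*Then $d_n\ge0$. If $d_n\to0$ and $g_n\rightharpoonup z$ along an infinite set $J$, then $h_n\rightharpoonup z$ along $J$ and $Az\in\bigcap_iF(R_i)$.*

*Proof* Put $e_{n,i}=(R_i-I)Ag_n$ and $E_n=\sum_{i=1}^n\omega_{n,i}\|e_{n,i}\|^2$. Convexity of $\|\cdot\|^2$ and (4) give, respectively,

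$$\|h_n-g_n\|^2\le\lambda_n^2\|A\|^2E_n,$$

$$2\langle h_n-g_n,g_n-p\rangle=2\lambda_n\sum_{i=1}^n\omega_{n,i}\langle e_{n,i},Ag_n-Ap\rangle\le-\lambda_n(1-k)E_n .$$

The two left-hand sides add up to $-d_n$, so

$$d_n\ge a\big(1-k-b\|A\|^2\big)E_n\ge0. \tag{5}$$

Now take limits along $J$. By (5), $E_n\to0$, so $h_n-g_n\to0$ and $h_n\rightharpoonup z$. For fixed $i$ and large $n$ we have $\|e_{n,i}\|^2\le E_n/\omega_{n,i}\to0$. Since $Ag_n\rightharpoonup Az$, demiclosedness gives $Az\in F(R_i)$. □

The following statement contains [5, Theorem 3.4]. That theorem assumes $\xi>2\rho$; we need only the usual condition $\xi>\rho$ of [6].

**Theorem 3.2** *Let $A_1,A_2:H_1\to H_2$ be bounded and linear, and let $f$ be a $\rho$-contraction on $H_1$. Let $B$ be a self-adjoint, strongly positive operator on $H_1$ with coefficient $\xi>\rho$ and $\|B\|=1$. For every $i\in\mathbb N$, let $S_i,T_i:H_2\to H_2$ and $U_i:H_1\to H_1$ be $k_1$-, $k_2$- and $k_3$-demicontractive, respectively, with $S_i-I$, $T_i-I$ and $U_i-I$ demiclosed at zero. Assume that the set $\Gamma$ in (2) is nonempty, that $\alpha_{n,i},\beta_{n,i},\gamma_{n,i},\sigma_n\in[0,1]$, and that*

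- (C1) $\sum_{i=1}^n\alpha_{n,i}=\sum_{i=1}^n\beta_{n,i}=\sum_{i=1}^n\gamma_{n,i}=1$ *for every $n$;*
- (C2) $\liminf_n\alpha_{n,i}$, $\liminf_n\beta_{n,i}$ *and* $\liminf_n\gamma_{n,i}$ *are positive for every $i$;*
- (C3) $\sigma_n\to0$ *and* $\sum_n\sigma_n=\infty$;
- (C4) $0<a_1\le\delta_n\le a_2$, *where* $a_2\|A_1\|^2<1-k_1$;
- (C5) $0<b_1\le\theta_n\le b_2$, *where* $b_2\|A_2\|^2<1-k_2$;
- (C6) $0<c_1\le\tau_n\le c_2<1-k_3$.

*Then, for every $x_1\in H_1$, the sequence $\{x_n\}$ defined by (3) converges strongly to the unique point $p$ with $p=P_\Gamma(f+I-B)p$.*

*Proof* By Lemma 2.2, $\Gamma$ is closed and convex. By Lemma 2.3, $P_\Gamma G_1$ is a contraction, so it has a unique fixed point $p$. Put $w=f(p)-Bp$. Then $p=P_\Gamma(p+w)$, and therefore

$$\langle w,z-p\rangle\le0\qquad\text{for all }z\in\Gamma. \tag{6}$$

Write $r_n=\|x_n-p\|^2$ and $s_n=\|y_n-p\|^2$. Lemma 3.1 applies to each of the steps $x_n\mapsto u_n\mapsto v_n\mapsto y_n$; for the third, take $H_2=H_1$ and $A=I$. The three numbers $d_n$ are nonnegative and add up to $r_n-s_n$. Hence $s_n\le r_n$, and applying the lemma to the three steps in turn shows that

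$$r_n-s_n\to0\ \text{ and }\ x_n\rightharpoonup z\ \text{ along an infinite set}\quad\Longrightarrow\quad z\in\Gamma. \tag{7}$$

For $n\ge2$ put $q_n=1-\eta\sigma_{n-1}\in[0,1]$. Since $x_n=G_{\sigma_{n-1}}y_{n-1}$ and $G_{\sigma_{n-1}}p=p+\sigma_{n-1}w$, Lemma 2.3 gives

$$\|x_n-p-\sigma_{n-1}w\|^2\le q_n^2\,s_{n-1}. \tag{8}$$

Fix $\varepsilon>0$. We claim that there is an $N$ such that

$$s_n\le\max\{\varepsilon,\ q_ns_{n-1}\}\qquad\text{for all }n>N. \tag{9}$$

Suppose instead that this inequality fails on an infinite set $J$, and let $n\in J$. Then $\sigma_{n-1}>0$, since otherwise $s_n\le r_n=s_{n-1}=q_ns_{n-1}$. Expanding the left side of (8), dropping $\sigma_{n-1}^2\|w\|^2$, and using $q_ns_{n-1}<s_n$ on the right, we obtain

$$r_n-q_ns_n\le2\sigma_{n-1}\langle w,x_n-p\rangle. \tag{10}$$

The left side of (10) is at least $(1-q_n)r_n=\eta\sigma_{n-1}r_n$, so

$$\eta\|x_n-p\|^2\le2\langle w,x_n-p\rangle. \tag{11}$$

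In particular, $\|x_n-p\|\le2\|w\|/\eta$. The left side of (10) is also at least $r_n-s_n$, so

$$0\le r_n-s_n\le4\sigma_{n-1}\|w\|^2/\eta. \tag{12}$$

Pass to an infinite subset of $J$ along which $x_n\rightharpoonup z$. By (12), (C3) and (7), $z\in\Gamma$. On $J$ we have $\varepsilon<s_n\le\|x_n-p\|^2$, so (11) and (6) yield

$$0<\eta\varepsilon\le2\langle w,z-p\rangle\le0 .$$

This contradiction proves (9).

By induction, (9) gives $s_n\le\max\{\varepsilon,\ q_{N+1}\cdots q_n\,s_N\}$ for $n>N$. The product tends to $0$ because $\sum_n\sigma_n=\infty$. As $\varepsilon$ was arbitrary, $s_n\to0$. Now (8) and $\sigma_n\to0$ give $x_n\to p$. □

**Remark 3.3** Three features of the argument account for the saving over the routes described in Section 1.

(i) Estimate (8) contains the factor $q_n$ twice. One copy is spent on the test $s_n>q_ns_{n-1}$, and the other produces the quadratic term in (11).

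(ii) Inequality (11) bounds $x_n$ at exactly the indices where a bound is needed. Boundedness of the whole sequence is never used.

(iii) The test is made on $y_n$ rather than on $x_n$. As a result, (11) and (12) concern the same iterate, and no weak limit has to be carried from $x_n$ to $x_{n+1}$.

The only recursion left to solve is (9), which takes one line.

Because (12) bounds the residuals by a multiple of $\sigma_{n-1}$, the proof also permits weights that tend to zero.

**Corollary 3.4** *Theorem 3.2 remains true if* (C2) *is replaced by the following condition.*

- (C2′) *For every $i$, the number $m_{n,i}=\min\{\alpha_{n,i},\beta_{n,i},\gamma_{n,i}\}$ is positive for large $n$, and $\sigma_{n-1}/m_{n,i}\to0$ as $n\to\infty$.*

*In particular, if $n\sigma_n\to0$, all weights in the $n$th step may be taken equal to $1/n$.*

*Proof* Condition (C2) was used only to obtain $E_n/\omega_{n,i}\to0$ in Lemma 3.1, and this was needed only along $J$. On $J$, (5) and (12) give $E_n=O(\sigma_{n-1})$ for each of the three steps. So (C2′) gives the same limit. □

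## 4 Applications

The applications in [5, Section 4] all come from the following special case.

**Corollary 4.1** *Suppose that all $S_i$, $T_i$ and $U_i$ are nonexpansive and that $\Gamma\ne\emptyset$. Let $A_1$, $A_2$, $f$, $B$ and the parameters be as in Theorem 3.2, with $k_1=k_2=k_3=0$. Then the sequence (3) converges strongly to $p=P_\Gamma(f+I-B)p$.*

*Proof* A nonexpansive mapping $R:H\to H$ with a fixed point is $0$-demicontractive. By Browder's demiclosedness principle [18, Chapter 4], $R-I$ is demiclosed at zero. Theorem 3.2 therefore applies. □

Each of $S_i$, $T_i$ and $U_i$ may be any of the following nonexpansive mappings [18, 19].

(i) *Split common null point problem.* Take $(I+rM)^{-1}$, where $M$ is maximal monotone and $r>0$. Its fixed points are the zeros of $M$.

(ii) *Split variational inequality problem.* Take $P_C(I-\mu g)$, where $C$ is nonempty, closed and convex, $g$ is $r$-inverse strongly monotone, and $0<\mu<2r$. Its fixed points are the $x\in C$ with $\langle g(x),y-x\rangle\ge0$ for all $y\in C$.

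(iii) *Split equilibrium problem.* With $C$ as in (ii), let $\varphi:C\times C\to\mathbb R$ be monotone, zero on the diagonal, upper hemicontinuous in the first variable, and convex and lower semicontinuous in the second. Take the resolvent of $\varphi$. Its fixed points are the $x\in C$ with $\varphi(x,y)\ge0$ for all $y\in C$.

## 5 Examples for the main result

Two examples, both computed exactly, show the limits of the relaxed hypotheses. In both, $A_1=A_2=S_i=T_i=I$ and $\delta_n=\theta_n=\tau_n=1/2$.

**Example 5.1** The inequality $\xi>\rho$ cannot be weakened to $\xi\ge\rho$. On $\mathbb R^2$, take $U_i=I$, $B(s,t)=(s,t/2)$ and $f(s,t)=(0,1+t/2)$, so that $\xi=\rho=1/2$. The $n$th step of (3) adds $\sigma_n$ to the second coordinate. Hence $\{x_n\}$ is unbounded under (C3).

**Example 5.2** In (C2′), it is not enough that the quotient be bounded. On $\mathbb R$, take $B=I$, $f\equiv1$, $U_1=0$ and $U_i=I$ for $i\ge2$, with all weights equal to $1/n$. Then $\Gamma=\{0\}$ and

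$$x_{n+1}=\sigma_n+(1-\sigma_n)\Big(1-\frac1{2n}\Big)x_n .$$

For $\sigma_n=1/((n+1)\log(n+1))$, Corollary 3.4 gives $x_n\to0$. For $\sigma_n=1/(n+1)$, the quotient in (C2′) equals $1$, and the choice $x_1=2/3$ gives $x_n=2/3\notin\Gamma$ for all $n$.

## 6 Conclusion

The theorem of Hanjing and Suantai follows from the standard estimate for one averaged step and from inequality (10), which holds at every step that fails to contract. One weak compactness argument and a one-line induction complete the proof. With the other hypotheses unchanged, the argument also covers $\xi>\rho$ and weights satisfying (C2′).

## References

1. Censor, Y., Elfving, T.: A multiprojection algorithm using Bregman projections in a product space. Numer. Algorithms **8**, 221–239 (1994)
2. Censor, Y., Segal, A.: The split common fixed point problem for directed operators. J. Convex Anal. **16**, 587–600 (2009)
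3. Moudafi, A.: The split common fixed point problem for demicontractive mappings. Inverse Probl. **26**, 055007 (2010)
4. Eslamian, M., Eslamian, P.: Strong convergence of a split common fixed point problem. Numer. Funct. Anal. Optim. **37**, 1248–1266 (2016)
5. Hanjing, A., Suantai, S.: The split common fixed point problem for infinite families of demicontractive mappings. Fixed Point Theory Appl. **2018**, 14 (2018)
6. Marino, G., Xu, H.K.: A general iterative method for nonexpansive mappings in Hilbert spaces. J. Math. Anal. Appl. **318**, 43–52 (2006)
7. Halpern, B.: Fixed points of nonexpanding maps. Bull. Am. Math. Soc. **73**, 957–961 (1967)
8. Moudafi, A.: Viscosity approximation methods for fixed-points problems. J. Math. Anal. Appl. **241**, 46–55 (2000)
9. Xu, H.K.: Iterative algorithms for nonlinear operators. J. Lond. Math. Soc. **66**, 240–256 (2002)
10. Maingé, P.E.: Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. Set-Valued Anal. **16**, 899–912 (2008)
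11. Aoyama, K., Kohsaka, F.: Viscosity approximation process for a sequence of quasinonexpansive mappings. Fixed Point Theory Appl. **2014**, 17 (2014)
12. Cegielski, A.: General method for solving the split common fixed point problem. J. Optim. Theory Appl. **165**, 385–404 (2015)
13. Saejung, S., Yotkaew, P.: Approximation of zeros of inverse strongly monotone operators in Banach spaces. Nonlinear Anal. **75**, 742–750 (2012)
14. Khatibzadeh, H., Mohebbi, V.: On the iterations of a sequence of strongly quasi-nonexpansive mappings with applications. arXiv:1611.02979 (2016)
15. Yao, Y., Liou, Y.C., Postolache, M.: Self-adaptive algorithms for the split problem of the demicontractive operators. Optimization **67**, 1309–1319 (2018)
16. Barros, P., Guigues, V., Behling, R., Santos, L.-R.: New operator designs for Halpern iterations with explicit rates under Hölder error bounds. arXiv:2601.14451 (2026)
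17. Browder, F.E.: Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces. Arch. Ration. Mech. Anal. **24**, 82–90 (1967)
18. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
19. Combettes, P.L., Hirstoaga, S.A.: Equilibrium programming in Hilbert spaces. J. Nonlinear Convex Anal. **6**, 117–136 (2005)
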